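# A Short Proof of the Existence Theorem for Vector Quasi-Equilibrium Problems Given by a Sum of Two Multivalued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Kassay, Miholca and Vinh proved that the weak vector quasi-equilibrium problem for a sum of two multivalued bifunctions is solvable when the constraint is a Browder–Fan mapping with closed fixed point set, one summand is generalized $C$-essentially quasimonotone, and certain diagonal, cone convexity, semicontinuity and coercivity conditions hold. We prove their theorem, with the same hypotheses, directly from Brouwer's theorem for a simplex. The proof inserts a constant vector between the two summands and then treats each summand separately. It needs no auxiliary multivalued mapping and no result on the semicontinuity of sums.

**Keywords** Vector quasi-equilibrium problem · Multivalued bifunction · Generalized $C$-essential quasimonotonicity · Browder–Fan mapping · Brouwer fixed point theorem

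**Mathematics Subject Classification** 49J40 · 47H04 · 47H10

## 1 Introduction

The existence theory of equilibrium problems goes back to the minimax inequality of Fan [1]. In 1994, Blum and Oettli [2] joined it to the theory of monotone variational inequalities by considering a sum of two bifunctions, one monotone and the other upper semicontinuous in its first argument.

Their theorem was carried over to vector functions by Tan and Tinh [3] and to multivalued mappings by Fu [4]. For vector functions, Kassay and Miholca [5] relaxed monotonicity to $C$-essential quasimonotonicity. In 2016, Kassay, Miholca and Vinh [6, Theorem 3.1] gave a common extension of these results, in which the feasible set also depends on the unknown point.

The proof in [6] first solves an auxiliary problem of Minty type. For this purpose, a multivalued mapping is built from the two bifunctions, convexified, and glued to the constraint mapping, so that a maximal element theorem of Yannelis and Prabhakar [7] applies. The solution is then transferred to the original problem. Two further results of [7] and two lemmas of [4] are invoked on the way. A passage through a dual problem also appears in later work, for instance in László [8] for single-valued problems with a fixed feasible set, and in Cotrina, Hantoute and Svensson [9] for scalar quasi-equilibrium problems in $\mathbb{R}^n$. We know of no proof of the full theorem other than that of [6].

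This raises a question: *how much of this apparatus does the theorem need?*

We show that one chain of inequalities, a convexity argument and one application of Brouwer's theorem suffice. Call the two summands $G$ and $H$. Under the hypotheses of [6, Theorem 3.1], a feasible point $x$ that is not a solution yields a point $w$ and a vector $u$ such that $u$ lies strictly above an element of $H(x,w)$ and strictly below an element of $G(w,x)$. With $w$ and $u$ fixed, each of these two properties persists near $x$ by the definition of semicontinuity. If there were no solution, averaging finitely many such inequalities would contradict the quasimonotonicity of $G$.

The underlying devices are classical: Minty's passage along a segment [10], in the form used for sums in [2,4,6]; the core argument of Blum and Oettli [2]; and Browder's combination of a partition of unity with Brouwer's theorem [11]. Placing a constant between two semicontinuous functions is also a familiar device of general topology. Our contribution is to arrange the proof around that constant, so that the multivalued constructions and the lemmas about them become unnecessary.

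Section 2 fixes the terminology. Section 3 contains the proof, a comparison with [6] and some examples. Section 4 concludes.

## 2 Preliminaries

In what follows, $X$ and $Y$ are real Hausdorff topological vector spaces, and $C\subset Y$ is a convex cone with $0\in C$, $C\neq Y$ and $\operatorname{int}C\neq\emptyset$. The cone need not be closed or pointed. All multivalued mappings have nonempty values.

Let $D\subset K\subset X$, $A:D\rightrightarrows K$ and $G,H:K\times K\rightrightarrows Y$, and put $\mathcal F(A)=\{x\in D: x\in A(x)\}$. The problem studied in [6] is

(**VQEP**) find $\bar x\in\mathcal F(A)$ such that
$$G(\bar x,y)+H(\bar x,y)\subset Y\setminus(-\operatorname{int}C)\quad\text{for all } y\in A(\bar x).$$

For $u,v\in Y$, we write $u\le v$ if $v-u\in C$, and $u<v$ if $v-u\in\operatorname{int}C$. Such inequalities may be added, chained and multiplied by positive numbers. Since $C+\operatorname{int}C\subset\operatorname{int}C$, a sum or chain containing a strict inequality is strict. For a set $S\subset Y$, we write
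$$S\prec v\ \text{ if } s<v \text{ for some } s\in S,\qquad v\prec S\ \text{ if } v<s \text{ for some } s\in S.$$
Thus $x\in\mathcal F(A)$ fails to solve (VQEP) exactly when $G(x,y)+H(x,y)\prec 0$ for some $y\in A(x)$.

The following notions are those used in [6].

**Definition 2.1** We call $A:D\rightrightarrows K$ a *Browder–Fan mapping* if its values are nonempty and convex and the set $A^{-1}(y)=\{x\in D:y\in A(x)\}$ is open in $D$ for every $y\in K$.

**Definition 2.2** For convex $K$, we call $F:K\rightrightarrows Y$ an *upper $C$-mapping* if
$$\alpha F(x)+(1-\alpha)F(y)\subset F(\alpha x+(1-\alpha)y)+C\qquad(x,y\in K,\ \alpha\in[0,1]).$$

**Definition 2.3** A multivalued mapping $F$ from a topological space to $Y$ is *$C$-lower semicontinuous* ($C$-lsc) at $x_0$ if, whenever an open set $V\subset Y$ meets $F(x_0)$, the set $V+C$ meets $F(x)$ for all $x$ near $x_0$. It is $C$-lsc if this holds at every point. Replacing $V+C$ by $V-C$ defines *$-C$-lower semicontinuity*.

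**Definition 2.4** For convex $K$, we call $G:K\times K\rightrightarrows Y$ *generalized $C$-essentially quasimonotone* if
$$\Big(\sum_{i=1}^n\lambda_iG(w_i,z)\Big)\cap\operatorname{int}C=\emptyset$$
for every finite convex combination $z=\sum_{i=1}^n\lambda_iw_i$ of points $w_i\in K$.

*Remark 2.1* We use Definitions 2.2 and 2.3 in the following forms.

**(J)** If $F$ is an upper $C$-mapping, $f_i\in F(y_i)$, and $\sum_i\lambda_iy_i$ is a convex combination, then some $f\in F(\sum_i\lambda_iy_i)$ satisfies $f\le\sum_i\lambda_if_i$. This is the definition for two points, and it follows by induction for more.

**(S)** If $F$ is $C$-lsc at $x_0$ and $v\prec F(x_0)$, then $v\prec F(x)$ for all $x$ near $x_0$. If $F$ is $-C$-lsc at $x_0$ and $F(x_0)\prec v$, then $F(x)\prec v$ for all $x$ near $x_0$. This is the definition with $V=v+\operatorname{int}C$ and $V=v-\operatorname{int}C$, respectively.

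Apart from partitions of unity on a simplex, the only result we use without proof is the following.

**Theorem 2.1** (Brouwer [12]) *Every continuous mapping of the simplex $\Delta=\{\lambda\in\mathbb R^n_+:\sum_i\lambda_i=1\}$ into itself has a fixed point.*

## 3 Existence of Solutions by Inserting a Vector Between the Two Bifunctions

We begin with the lemma that produces the intermediate vector.

**Lemma 3.1** *Let $K\subset X$ be convex, $G,H:K\times K\rightrightarrows Y$ and $x,y\in K$. Suppose that*

(1) *$G(z,z)\subset C$ for all $z\in K$, and $0\in H(x,x)$;*

(2) *$t\mapsto G(ty+(1-t)x,y)$, $t\in[0,1]$, is $-C$-lsc at $0$;*

(3) *$G(z,\cdot)$ and $H(z,\cdot)$ are upper $C$-mappings for all $z\in K$.*

*If $G(x,y)+H(x,y)\prec0$, then there are a point $w$ of the segment $[x,y]$ and a vector $u\in Y$ with*
$$H(x,w)\prec u\prec G(w,x).$$

*Proof* Take $g\in G(x,y)$ and $h\in H(x,y)$ with $g+h<0$, and put $v=(h-g)/2$. Then $h<v$ and $g<-v$. Since $\operatorname{int}C$ is open, and by assumption (2) and (S), we can fix $t\in\,]0,1[$ so small that, with $w=ty+(1-t)x$,
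$$(1-t)h<v\qquad\text{and}\qquad g_t<-v\ \text{ for some } g_t\in G(w,y).$$
As $0\in H(x,x)$, (J) gives $h'\in H(x,w)$ with $h'\le th$. Take any $g'\in G(w,x)$. As $G(w,w)\subset C$, (J) gives $0\le tg_t+(1-t)g'$. Therefore
$$(1-t)h'\ \le\ t(1-t)h\ <\ tv\ <\ -tg_t\ \le\ (1-t)g',$$
and $u=tv/(1-t)$ has the required property. □

The coercivity assumption of the theorem involves one more notion.

**Definition 3.1** ([2]) Let $E\subset M$ be convex subsets of $X$. The set $\operatorname{core}_ME$ consists of those $a\in E$ such that, for every $y\in M\setminus E$, there is $\alpha\in[0,1[$ with $\alpha a+(1-\alpha)y\in E$.

We now state and prove the theorem of Kassay, Miholca and Vinh.

**Theorem 3.1** ([6], Theorem 3.1) *Let $K\subset X$ be closed and convex, let $D\subset K$ be nonempty, compact and convex, and let $G,H:K\times K\rightrightarrows Y$ have nonempty values. Let $A:D\rightrightarrows K$ be a Browder–Fan mapping for which $\mathcal F(A)$ is closed in $D$ and $B(x):=A(x)\cap D$ is nonempty for every $x\in D$. Suppose that*

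(1) *for every $x\in K$, the set $G(x,x)$ is contained in $C$ and meets $-C$, and $0\in H(x,x)\subset C$;*

(2) *$G$ is generalized $C$-essentially quasimonotone;*

(3) *for every $x,y\in K$, the mapping $t\mapsto G(ty+(1-t)x,y)$, $t\in[0,1]$, is $-C$-lsc at $0$;*

(4) *for every $x\in K$, $G(x,\cdot)$ is a $C$-lsc upper $C$-mapping;*

(5) *for every $x\in K$, $H(\cdot,x)$ is $-C$-lsc and $H(x,\cdot)$ is an upper $C$-mapping;*

(6) *whenever $x\in B(x)\setminus\operatorname{core}_{A(x)}B(x)$, the set $G(x,a)+H(x,a)$ meets $-C$ for some $a\in\operatorname{core}_{A(x)}B(x)$.*

*Then there is $\bar x\in D$ with $\bar x\in B(\bar x)$ and*
$$G(\bar x,y)+H(\bar x,y)\subset Y\setminus(-\operatorname{int}C)\quad\text{for all } y\in A(\bar x).$$

*Proof* For $x\in D$, the relations $x\in B(x)$ and $x\in\mathcal F(A)$ are equivalent. Suppose that the conclusion fails. Then, for each $x\in\mathcal F(A)$, there is $y\in A(x)$ with
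$$G(x,y)+H(x,y)\prec0. \tag{3.1}$$

*Step 1: the point $y$ can be chosen in $B(x)$.* There is $a\in\operatorname{core}_{A(x)}B(x)$ such that $G(x,a)+H(x,a)$ contains an element $f_a\le0$. Indeed, if $x$ lies in this core, take $a=x$ and use (1); otherwise use (6). By (3.1), $G(x,y)+H(x,y)$ contains an element $f_y<0$. If $y\notin B(x)$, choose $\alpha\in[0,1[$ with $y'=\alpha a+(1-\alpha)y\in B(x)$. By (J), applied to each summand, $G(x,y')+H(x,y')$ contains an element $f\le\alpha f_a+(1-\alpha)f_y<0$. So we may replace $y$ by $y'$.

*Step 2: an open cover.* To each $x\in D$ we assign a point $w_x\in B(x)$ and an open neighborhood $U_x\subset A^{-1}(w_x)$ of $x$ in $D$.

If $x\notin\mathcal F(A)$, take any $w_x\in B(x)$ and put $U_x=A^{-1}(w_x)\setminus\mathcal F(A)$.

If $x\in\mathcal F(A)$, Step 1 and Lemma 3.1 give $w_x\in[x,y]\subset B(x)$ and $u_x\in Y$ such that
$$H(z,w_x)\prec u_x\prec G(w_x,z) \tag{3.2}$$
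holds at $z=x$. By (4), (5) and (S), it holds for all $z$ in some open neighborhood $U_x\subset A^{-1}(w_x)$ of $x$.

*Step 3: averaging.* Finitely many sets $U_{x_1},\dots,U_{x_n}$ cover $D$. Write $w_i=w_{x_i}$, and define the continuous mapping $\pi:\Delta\to D$ by $\pi(\lambda)=\sum_i\lambda_iw_i$. A partition of unity subordinate to the open cover $\{\pi^{-1}(U_{x_i})\}$ of $\Delta$ is a continuous mapping $p:\Delta\to\Delta$ such that $p_i(\lambda)>0$ implies $\pi(\lambda)\in U_{x_i}$. By Theorem 2.1, $p$ has a fixed point $\lambda$. Discarding the indices with $\lambda_i=0$, we obtain
$$z:=\sum_i\lambda_iw_i\in\bigcap_iU_{x_i}.$$

Every remaining $w_i$ lies in the convex set $A(z)$, so $z\in\mathcal F(A)$. Since $U_x$ misses $\mathcal F(A)$ when $x\notin\mathcal F(A)$, every remaining $x_i$ lies in $\mathcal F(A)$. Hence (3.2) gives $h_i\in H(z,w_i)$ and $g_i\in G(w_i,z)$ with $h_i<g_i$. By (J) and $H(z,z)\subset C$,
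$$0\le\sum_i\lambda_ih_i<\sum_i\lambda_ig_i .$$
Thus $\sum_i\lambda_iG(w_i,z)$ meets $\operatorname{int}C$, contrary to (2). □

*Remark 3.1* The proof compares with that of [6] as follows.

(1) The argument in [6] uses five imported results: the Browder–Fan fixed point theorem, the maximal element theorem [7, Theorem 5.1], a lemma on the lower sections of convex hulls [7, Lemma 5.1], a closedness lemma [4, Lemma 2] and an extension lemma [4, Lemma 6]. None of them is invoked above. The role of the last one is played by Step 1, and there is a single fixed point argument, on a simplex.

(2) The argument in [6] twice uses the fact that cone lower semicontinuity passes to sums of multivalued mappings, once for $x\mapsto G(y,x)-H(x,y)$ and once along a segment. Because of the vectors $u$ and $v$, we only ever compare one given mapping with a constant.

(3) The mappings $P$, $\operatorname{conv}P$ and $S$ of [6, Lemma 3.1], the computation of their lower sections, and the existence result for the auxiliary problem are not needed.

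(4) We retain from [6] the two convexity estimates in Lemma 3.1 (compare [6, Lemma 3.2]), the distinction between $\mathcal F(A)$ and its complement, and the final averaging (compare [6, Lemma 3.1]).

*Remark 3.2* The proof does not use the closedness of $K$ or the Hausdorff property of $X$ and $Y$.

The next example explains why three ingredients remain. The theorem contains Brouwer's theorem, and it becomes false without assumption (3), used in Lemma 3.1, or without assumption (6), used in Step 1.

*Example 3.1* Let $Y=\mathbb R$, $C=\mathbb R_+$ and $A(x)=K$ for all $x\in D$. Note that assumption (6) is vacuous when $K=D$.

(a) Let $K=D\subset\mathbb R^n$ be nonempty, compact and convex, and let $f:D\to D$ be continuous. Then $G(x,y)=\{0\}$ and $H(x,y)=\{\langle x-f(x),y-x\rangle\}$ satisfy all the assumptions. Testing a solution $\bar x$ with $y=f(\bar x)$ gives $f(\bar x)=\bar x$.

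(b) Let $K=D=[-1,1]$, $H(x,y)=\{0\}$ and $G(x,y)=\{s(x)(y-x)\}$, where $s(x)=1$ for $x\ge0$ and $s(x)=-1$ for $x<0$. Since $s$ is nondecreasing, every convex combination $z=\sum_i\lambda_iw_i$ satisfies
$$\sum_i\lambda_is(w_i)(z-w_i)\le s(z)\sum_i\lambda_i(z-w_i)=0.$$
So assumption (2) holds, as do all the others except (3). There is no solution: take $y=-1$ if $x\ge0$, and $y=1$ if $x<0$.

(c) Let $K=\mathbb R$, $D=[0,1]$, $G(x,y)=\{0\}$ and $H(x,y)=\{y-x\}$. All the assumptions except (6) hold, and the choice $y=x-1$ shows that there is no solution.

## 4 Conclusions

We have derived the existence theorem of Kassay, Miholca and Vinh [6], under its original hypotheses, from Brouwer's theorem and the definitions. The simplification comes from recording the failure of a point to be a solution by two separate inequalities against one constant vector. These inequalities persist under small perturbations of the point and can be averaged, which is all that the fixed point argument requires. The special cases deduced from the theorem in [6], including the results of Fu [4] and of Kassay and Miholca [5] for the weak problem, therefore rest on the same short argument.
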